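\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{\textbf{A Second-Order Separation Principle for Partially Observed Jump-Diffusion Systems with High-Rate Counting-Process Observations}}
\author{Claude}
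\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the value of probing for a controlled jump-diffusion observed through counting processes whose state-dependent intensities are proportional to a large rate $a$. The certainty-equivalent control exceeds the optimal partially observed cost by $\kappa/a+o(1/a)$, where $\kappa$ is given explicitly in terms of the Fisher information of the observations. The loss is removed by adding a term of order $a^{-1/2}$, computed from one linear equation on the state space, to the full-information feedback. Conversely, every control that is optimal to within $o(1/a)$ contains this term. The state may be multidimensional and nonlinear, its jumps may have infinite activity, and Brownian observations with small noise are also covered. For the LQ model of Xiong and Yang we show that $\kappa>0$, so certainty equivalence is strictly suboptimal at every sufficiently high rate.
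\end{abstract}

\noindent\textbf{Keywords:} Separation principle; dual control; partially observed control; jump-diffusion processes; counting-process observations; Fisher information.

\section{Introduction}\label{sec:intro}

When a hidden state is observed through the arrivals of random events, the accuracy with which it can be tracked depends on where it is. A controller can then pay to move the state to a region where the arrivals are more informative. This is the dual effect of \citet{feldbaum}. The certainty-equivalent (CE) control ignores it: it solves the fully observed problem and averages the resulting feedback against the filter. We ask how much the CE control loses and what should be added to it.

Nothing is lost for linear Gaussian systems with quadratic cost \citep{wonham}. \citet{snyder} proved the same for a space-time point process with a Gaussian intensity profile, and \citet{barshalom} related certainty equivalence to the absence of a dual effect. Models with finitely many counting processes, such as the price model of \citet{zeng}, generally lack this structure. Their filters are infinite-dimensional, and their optimal controls are described only implicitly, by a Bellman equation on a space of measures or by a maximum principle.

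Several kinds of quantitative results are available. \citet{tse} proposed approximate dual controllers that add covariance terms to the cost. For accurate diffusion observations, the filter was analyzed by \citet{katzur} and \citet{picard86,picard91}, and \citet{haussmann} studied asymptotically optimal control with small observation noise. In discrete time, \citet{bozkurt} bound the loss of CE policies; for Lipschitz data their bound is linear in the estimation error. For bilinear observations, \citet{sattar} show that separation can fail, and \citet{maynard} show that the loss can grow linearly with the horizon. To our knowledge, the leading term of the loss and the optimal correction have not been determined for a nondegenerate state process with accurate nonlinear observations, of either counting or Brownian type.

The closest work is \citet{xy}, which proves a maximum principle for jump-diffusions with counting observations. In their LQ example the state dependence of the intensities couples the adjoint equations and obstructs a Riccati solution. Their numerical solution nevertheless has a cost that cannot be distinguished from the CE cost, although the full-information cost is clearly lower. This leaves open whether the CE control is suboptimal, and why it performs so well. A necessary condition also cannot exclude a much better control far from the one computed.

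We answer these questions when the intensities are $\ep^{-2}\lambda_k(X(t-))$ and $\ep\to0$. Partial observation then costs an amount of order $\ep$, of which probing recovers exactly $\kappa\ep^2+o(\ep^2)$. A direct proof would need the filtering error up to $o(\ep^2)$, uniformly over controls and across the jumps of the state. We avoid such an expansion. As in \citet{davis}, a change of control is represented by a change of measure. The gain from probing then becomes a covariance between the Girsanov density and the accumulated filtering error of one fixed control, and a first-order limit theorem for that error is enough.

The paper makes three contributions.
\begin{enumerate}
\item We find the leading term $\kappa\ep^2$ of the gap between the CE cost and the infimum over all observation-adapted controls, with a power-saving remainder.
\item We construct a separated feedback that is optimal up to $o(\ep^2)$, and show that every control with this property agrees with that feedback up to $o(\ep)$.
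\item For the LQ model of \citet{xy}, we compute the correction and prove that $\kappa>0$.
\end{enumerate}

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:main} proves the main result, Theorem~\ref{th:main}. Section~\ref{sec:lq} treats the LQ model, and Section~\ref{sec:con} gives concluding remarks. Appendix~\ref{app} contains the construction of the feedback controls and the analysis of the filter.

\section{Problem formulation and preliminaries}\label{sec:form}

\subsection{Problem formulation}

Fix $T>0$ and let $\ep\in(0,1]$. Let $W$ be a $d$-dimensional Brownian motion, let $\bar N$ be a Poisson random measure with mark space $\cE$ and intensity $\nu(\mathrm d\zeta)\dd t$, and let $\tilde N$ be its compensated version. The state takes values in $\RR^d$ and solves
\begin{equation}\label{eq:state}
\mathrm dX(t)=[b(X(t))+Bu(t)]\dd t+\sigma(X(t))\dd W(t)+\int_\cE\eta(X(t-),\zeta)\tilde N(\mathrm d\zeta,\mathrm dt),\quad X(0)=X_0,
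\end{equation}
where $u$ is $\RR^m$-valued and $B$ is any $d\times m$ matrix. The controller observes $Y=(Y_1,\dots,Y_n)$, where
\begin{equation}\label{eq:obs}
Y_k(t)=\ep^{-2}\int_0^t\lambda_k(X(s))\dd s+\tilde Y_k(t).
\end{equation}
For $k\le n_0$, $Y_k$ is a counting process and $\tilde Y_k$ is its compensated martingale. For $k>n_0$, $\ep\tilde Y_k$ is a standard Brownian motion, so $\ep^2Y_k$ measures $\lambda_k(X)$ in white noise of size $\ep$. Any $0\le n_0\le n$ is allowed, and the pure counting model is $n_0=n$. The cost is
\begin{equation}\label{eq:cost}
J(u)=\EE^u\Big[\Phi(X(T))+\int_0^T\big(f(X(t))+|u(t)|^2\big)\dd t\Big].
\end{equation}
A positive definite control weight can be absorbed into $B$. Matrices carry the Frobenius norm, a subscript $x$ denotes a Jacobian, and $\cL$ is the generator of \eqref{eq:state} with $u=0$.

\begin{assumption}\label{A1}
\begin{enumerate}
\item $b$ and $\sigma$ are $C^3$ with bounded derivatives of orders one to three, and $\sigma$, $\sigma^{-1}$ and $X_0$ are bounded.
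\item $\eta(\cdot,\zeta)$ is $C^3$, and its derivatives of orders zero to three are bounded by $\bar\eta(\zeta)$. Here $\bar\eta$ is bounded and $\int_\cE\bar\eta^\alpha\dd\nu<\infty$ for some $\alpha\in[1,2)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
$f$ and $\Phi$ are continuous with at most quadratic growth. The full-information Bellman equation
\begin{equation}\label{eq:hjb}
\partial_tV+\cL V+f-\tfrac14|B^\top\nabla V|^2=0,\qquad V(T,\cdot)=\Phi,
\end{equation}
has a solution $V\in C^{1,2}([0,T]\times\RR^d)$ whose $x$-derivatives of orders two to four are bounded and jointly continuous.
\end{assumption}

\begin{assumption}\label{A3}
$\lambda=(\lambda_1,\dots,\lambda_n)$ belongs to $C_b^3$, and $\inf\lambda_k>0$ for $k\le n_0$. For some $C>0$,
\begin{equation}\label{eq:ident}
|\lambda(x)-\lambda(x')|\ge C^{-1}e^{-C|x|}\,(|x-x'|\wedge1),\qquad x,x'\in\RR^d.
\end{equation}
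\end{assumption}

\begin{remark}
Assumption~\ref{A2} involves only the fully observed problem. It holds, by the Riccati equation, when $b$ is affine, $\sigma$ and $\eta$ do not depend on $x$, and $f,\Phi$ are convex quadratics. It also holds, by the substitution $V=-2\log w$, when $\nu=0$, $BB^\top=\sigma\sigma^\top$ and $b_x,\sigma,f,\Phi\in C_b^\infty$. Condition \eqref{eq:ident} lets the information decay exponentially at infinity, as it does in Section~\ref{sec:lq}.
\end{remark}

\subsection{Reference-measure formulation}

Under a probability $\QQ$, let $X_0,W,\bar N,Y_1,\dots,Y_n$ be independent, with $Y_k$ a unit Poisson process for $k\le n_0$ and $\ep Y_k$ a standard Brownian motion for $k>n_0$. Let $(\cF_t)$ be their augmented filtration and $(\cF^Y_t)$ that of $Y$. For an $(\cF_t^Y)$-predictable $u$ with square-integrable paths, let $X^u$ solve \eqref{eq:state} and put
\begin{equation}\label{eq:M}
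\begin{aligned}
\log M^u(t)={}&\sum_{k\le n_0}\int_0^t\big[\log(\ep^{-2}\lambda_k)\dd Y_k-(\ep^{-2}\lambda_k-1)\dd s\big]\\
&+\sum_{k>n_0}\int_0^t\big[\lambda_k\dd Y_k-\tfrac12\ep^{-2}\lambda_k^2\dd s\big],
\end{aligned}
\end{equation}
with $\lambda_k$ evaluated at $X^u(s-)$. The integrands are bounded. Hence $M^u$ is a $\QQ$-martingale, and for fixed $\ep$ and $p\in\RR$, the moment $\EE^\QQ[M^u(t)^p]$ has a bound that does not depend on $t$ or on the state process.

Under $\PP^u=M^u(T)\,\QQ$, the triple $(X_0,W,\bar N)$ keeps its law, \eqref{eq:obs} holds, and the martingales $W,\tilde N,\tilde Y_1,\dots,\tilde Y_n$ are orthogonal. Moreover,
\[
\mathrm d\langle\tilde Y_k\rangle(t)=\ep^{-2}c_k(X^u(t))\dd t,\qquad c_k=\lambda_k\ \ (k\le n_0),\qquad c_k=1\ \ (k>n_0).
\]
The admissible class $\Uad$ consists of those $u$ for which $\EE^u\int_0^T|u|^2\dd t<\infty$. Controls that agree $\mathrm dt\otimes\mathrm d\QQ$-a.e.\ are identified. We write $J^{\rm opt}=\inf_{\Uad}J$. The filter is
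\begin{equation}\label{eq:KS}
\langle\Pi^u(t),g\rangle=\EE^u[g(X^u(t))\mid\cF_t^Y]=\frac{\EE^\QQ[M^u(t)g(X^u(t))\mid\cF^Y_t]}{\EE^\QQ[M^u(t)\mid\cF^Y_t]}.
\end{equation}
The full-information feedback and value are $\phi=-\frac12B^\top\nabla V$ and $J^{\rm FI}=\EE^\QQ V(0,X_0)$. We need two standard identities.

\begin{lemma}\label{lem:basic}
Let $u\in\Uad$.
\begin{enumerate}
\item $J(u)=J^{\rm FI}+\EE^u\int_0^T|u(t)-\phi(t,X^u(t))|^2\dd t$.
\item Let $v,w$ be $(\cF^Y_t)$-predictable with $\int_0^T(|v|^2+|w|^2)\dd t$ bounded. Let $L$ be the stochastic exponential of $\int(\sigma^{-1}(X^u)Bv+w)\cdot\mathrm dW$. Let $X'$ solve \eqref{eq:state} with the additional drift $Bv+\sigma(X')w$, and let $M'$ be its likelihood \eqref{eq:M}. Then the law of $(X^u,M^u,Y)$ under $L(T)\QQ$ is the law of $(X',M',Y)$ under $\QQ$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), apply It\^o's formula to $V(t,X^u(t))$ and use \eqref{eq:hjb}. The stochastic integrals have mean zero because $\nabla V$ grows at most linearly and $\EE^u\sup_t|X^u(t)|^2<\infty$.

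For (2), put $W'=W-\int(\sigma^{-1}(X^u)Bv+w)\dd t$. By Girsanov's theorem, $(X_0,W',\bar N,Y)$ has under $L(T)\QQ$ the law that $(X_0,W,\bar N,Y)$ has under $\QQ$. The processes $u,v,w$ are functionals of $Y$, and $X^u$ solves the equation of $X'$ driven by $W'$. Pathwise uniqueness gives the claim.
\end{proof}

\section{Second-order separation principle}\label{sec:main}

Assumptions~\ref{A1}--\ref{A3} are in force throughout this section. Define the Fisher information $I$, two associated matrices, and a scalar $q$ by
\begin{equation}\label{eq:q}
\begin{gathered}
I=\sum_{k=1}^n\frac{\nabla\lambda_k\nabla\lambda_k^\top}{c_k},\qquad H=(\sigma^\top I\sigma)^{1/2},\qquad \Sigma=\sigma H^{-1}\sigma^\top,\\
q(t,x)=\operatorname{tr}\big(\phi_x(t,x)\Sigma(x)\phi_x(t,x)^\top\big).
\end{gathered}
\end{equation}
Thus $\Sigma I\Sigma=\sigma\sigma^\top$, and $\ep\Sigma(x)$ is the stationary Kalman covariance for coefficients frozen at $x$. Letting $x'\to x$ in \eqref{eq:ident} gives $|I(x)^{-1}|\le Ce^{C|x|}$. Hence $q$ and its first two $x$-derivatives grow at most exponentially.

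Let $X^*$ solve \eqref{eq:state} with $u(t)=\phi(t,X^*(t))$, and let $X^{t,x}$ be the same process started from $x$ at time $t$. Set
\begin{equation}\label{eq:kappa}
\begin{gathered}
U(t,x)=\EE^\QQ\int_t^Tq(s,X^{t,x}(s))\dd s,\qquad \psi=-\tfrac12B^\top\nabla U,\\
\kappa=\EE^\QQ\int_0^T|\psi(t,X^*(t))|^2\dd t .
\end{gathered}
\end{equation}
None of these depends on $\ep$. The map $x\mapsto X^{t,x}(s)$ is twice continuously differentiable in every $L^p$, with derivatives bounded in $L^p$ \citep{kunita}. Since $\sigma$ and $\bar\eta$ are bounded, we also have $\EE^\QQ\exp(j\sup_s|X^{t,x}(s)|)\le C_je^{C_j|x|}$ for every $j$. Therefore $U$, $\nabla U$ and $\nabla^2U$ are continuous and grow at most exponentially, $\kappa$ is finite, and $U$ is a classical solution of
\begin{equation}\label{eq:U}
\partial_tU+\cL U+(B\phi)\cdot\nabla U+q=0,\qquad U(T,\cdot)=0.
\end{equation}

Let $\psi_\ep=\psi/\max(1,\ep^{1/2}|\psi|)$, so that $|\psi_\ep|\le\ep^{-1/2}$. For $\theta\in\{0,1\}$, consider the separated feedback equation
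\begin{equation}\label{eq:fb}
u^\theta(t)=\big\langle\Pi^{u^\theta}(t),\ \phi(t,\cdot)+\theta\ep\,\psi_\ep(t,\cdot)\big\rangle .
\end{equation}
We call $u^0$ the \emph{CE control} and $u^1$ the \emph{corrected control}. When $\phi$ is affine, $u^0$ is $\phi$ evaluated at the conditional mean. In general it is the continuous-time form of the QMDP rule of \citet{littman}. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:fb}
Equation \eqref{eq:fb} has a unique solution $u^\theta\in\Uad$. For every $j$,
\begin{equation}\label{eq:exp}
\sup_{0<\ep\le1}\EE^{u^\theta}\exp\Big(j\sup_t|X^{u^\theta}(t)|+j\operatorname*{ess\,sup}_t|u^\theta(t)|\Big)<\infty .
\end{equation}
\end{lemma}

Fix $\theta$, and write $X,\PP,\EE,\Pi$ for the objects belonging to $u^\theta$. Let $\|\cdot\|_p$ be the $L^p(\PP)$ norm. For processes, put $(v,v')=\EE\int_0^Tv\cdot v'\dd t$ and $\|v\|^2=(v,v)$. Define
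\[
e(t)=\phi(t,X(t))-\langle\Pi(t),\phi(t,\cdot)\rangle,\qquad \hat\psi(t)=\langle\Pi(t),\psi_\ep(t,\cdot)\rangle .
\]
From now on $\ep$ is sufficiently small, constants do not depend on $\ep$ or on any control, and $\gamma$ is fixed with
\[
0<\gamma<\gamma_0:=\frac{2-\alpha}{4+2\alpha}\le\frac16 .
\]

We borrow a notation from random matrix theory. For a deterministic $\delta=\delta(\ep)$, the relation $\xi\prec\delta$ means that $\|\xi\|_p\le C_{p,\beta}\,\ep^{-\beta}\delta$ for all $p<\infty$ and $\beta>0$, uniformly in time and in any other parameters of $\xi$. We say that $\xi\prec\delta$ \emph{on} an event $E$ if $\xi\one_E\prec\delta$. These bounds can be added, multiplied and integrated in time. An event is \emph{negligible} if its probability is $O(\ep^j)$ for every $j$. If $\xi\prec\delta$, then $\{|\xi|>\ep^{-\beta}\delta\}$ is negligible by Markov's inequality. Splitting on this event shows that, for all $\beta>0$ and all $j$,
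\begin{equation}\label{eq:split}
\xi\prec\delta\le1,\quad 0\le\chi\prec1\qquad\Longrightarrow\qquad \EE[|\xi|\chi]\le\ep^{-\beta}\delta\,\EE\chi+O(\ep^j).
\end{equation}

The following lemma contains all that we need about the filter. Its proof is also in Appendix~\ref{app}.

\begin{lemma}\label{lem:filter}
We have $\int_0^T|e|^2\dd t\prec\ep$, and
\[
\Big\|\int_0^T|e(t)|^2\dd t-\ep\int_0^Tq(t,X(t))\dd t\Big\|_2\le C\ep^{1+\gamma},\qquad \|\psi(\cdot,X)-\hat\psi\|\le C\ep^\gamma .
\]
\end{lemma}

By Lemma~\ref{lem:basic}, $J(u^\theta)-J^{\rm FI}=\EE A$, where
\[
A=\int_0^T|u^\theta(t)-\phi(t,X(t))|^2\dd t .
\]
The gain from probing will be determined by the fluctuation of $A$ around its mean.

\begin{lemma}\label{lem:A}
We have $A\prec\ep$, $\|A\|_2\le C\ep$ and $\|\hat\psi\|^2=\kappa+O(\ep^\gamma)$. There is a square-integrable integral $\mathcal M$ with respect to $\tilde N$ such that
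\begin{equation}\label{eq:Arep}
\Big\|A-\ep\Big(U(0,X_0)+\int_0^T\nabla U(t,X)\cdot\sigma(X)\dd W+\mathcal M\Big)\Big\|_2\le C\ep^{1+\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
We have $u^\theta-\phi(\cdot,X)=\theta\ep\hat\psi-e$, and $\hat\psi(t)\prec1$ by \eqref{eq:exp}. Thus $A-\int_0^T|e|^2\dd t\prec\ep^{3/2}$, and Lemma~\ref{lem:filter} gives the two bounds on $A$. By It\^o's formula and \eqref{eq:U},
\[
\int_0^Tq(t,X)\dd t=U(0,X_0)+\int_0^T\nabla U\cdot\sigma\dd W+\mathcal M+\int_0^T\nabla U\cdot B(u^\theta-\phi)\dd t .
\]
The last term is $\prec\ep^{1/2}$, so \eqref{eq:Arep} follows from Lemma~\ref{lem:filter}.

The Lipschitz estimate for \eqref{eq:state} gives $\|\sup_t|X-X^*|\|_p\le C_p\|A^{1/2}\|_p$ for $p\ge2$. Hence $\psi(t,X(t))-\psi(t,X^*(t))\prec\ep^{1/2}$. Since $X^*$ has the same law under $\PP$ and $\QQ$, the last bound of Lemma~\ref{lem:filter} gives $\|\hat\psi\|^2=\kappa+O(\ep^\gamma)$.
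\end{proof}

We now compare $u^\theta$ with an arbitrary $u\in\Uad$. No smallness or regularity of $u-u^\theta$ is assumed. Set
\begin{gather*}
\tau=\inf\Big\{t:\int_0^t|u-u^\theta|^2\dd s\ge\ep^{1/2}\Big\}\wedge T,\qquad v=(u-u^\theta)\one_{[0,\tau]},\\
s_v^2=\|v\|^2+\ep^2,\qquad \cR=\EE^u\int_\tau^T|u-\phi(t,X^u)|^2\dd t\ \ge0 .
\end{gather*}

\begin{lemma}\label{lem:key}
For every $u\in\Uad$,
\begin{equation}\label{eq:key}
\Big|J(u)-J(u^\theta)-\cR-\|v\|^2+2(1-\theta)\ep\,(v,\hat\psi)\Big|\le C\ep^\gamma s_v^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let
\[
D=\int_0^T|v|^2\dd t,\qquad G(t)=\int_0^t\sigma^{-1}(X)Bv\cdot\mathrm dW,\qquad L=\exp\big(G-\tfrac12\langle G\rangle\big).
\]
Since $\langle G\rangle(T)\le CD\le C\ep^{1/2}$, we have $\sup_tL+\sup_tL^{-1}\prec1$ and $\sup_t|L-1|\prec\ep^{1/4}$, uniformly in $u$. Clearly $\|G(T)\|_2\le C\|v\|$. The identity $L-1-G=\int(L-1)\dd G$ gives
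\[
\|L(T)-1-G(T)\|_2^2\le C\,\EE\big[D\sup_t|L-1|^2\big].
\]
By \eqref{eq:split}, therefore,
\begin{equation}\label{eq:L}
\|L(T)-1-G(T)\|_2\le C\ep^\gamma s_v,\qquad \|L(T)-1\|_2\le Cs_v .
\end{equation}

The controls $u$ and $u^\theta+v$ have the same state and likelihood up to time $\tau$. Put $\Gamma=\int_0^Tv\cdot(u^\theta-\phi(t,X))\dd t$. The two parts of Lemma~\ref{lem:basic} yield
\begin{align}
J(u)-J^{\rm FI}-\cR&=\EE\Big[L(T)\int_0^\tau|v+u^\theta-\phi(t,X)|^2\dd t\Big]\notag\\
&=\EE[L(T)(D+2\Gamma+A)]-\EE\Big[L(T)\int_\tau^T|u^\theta-\phi(t,X)|^2\dd t\Big].\label{eq:four}
\end{align}
We estimate the four terms on the right. First, \eqref{eq:split} gives
\begin{equation}\label{eq:LD}
\EE[L(T)D]=\|v\|^2+O(\ep^\gamma s_v^2).
\end{equation}

Second, $v(t)$ is $\cF^Y_t$-measurable and $\EE[e(t)\mid\cF^Y_t]=0$, so $\EE\Gamma=\theta\ep(v,\hat\psi)$. Since $\Gamma^2\le DA$ and $A\prec\ep$, \eqref{eq:split} and \eqref{eq:L} give
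\[
|\EE[(L(T)-1)\Gamma]|\le Cs_v\,(\EE[DA])^{1/2}\le C\ep^\gamma s_v^2 .
\]

Third, \eqref{eq:L} and $\|A\|_2\le C\ep\le Cs_v$ give
\[
\EE[L(T)A]=\EE A+\EE[G(T)A]+O(\ep^\gamma s_v^2).
\]
The variable $G(T)$ is orthogonal to $U(0,X_0)$ and to $\mathcal M$. By \eqref{eq:Arep}, It\^o's isometry and Lemma~\ref{lem:filter},
\[
\EE[G(T)A]=\ep\,\EE\int_0^Tv\cdot B^\top\nabla U(t,X)\dd t+O(\ep^{1+\gamma}\|v\|)=-2\ep(v,\hat\psi)+O(\ep^\gamma s_v^2).
\]

Fourth, $D=\ep^{1/2}$ on $\{\tau<T\}$. The last expectation in \eqref{eq:four} is therefore at most $\ep^{-1/2}\EE[L(T)AD]$, which is $O(\ep^\gamma s_v^2)$ by \eqref{eq:split}. Adding the four estimates and using $\EE A=J(u^\theta)-J^{\rm FI}$ proves \eqref{eq:key}.
\end{proof}

We can now state and prove the main theorem.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold and $0<\gamma<(2-\alpha)/(4+2\alpha)$. Let $U,\psi,\kappa$ be given by \eqref{eq:kappa}. The following hold as $\ep\to0$.
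\begin{enumerate}
\item \emph{Cost of partial observation.}
\[
J^{\rm opt}=J^{\rm FI}+\ep\,\EE^\QQ U(0,X_0)+O(\ep^{1+\gamma}).
\]
\item \emph{Loss of the CE control.}
\[
J(u^0)-J^{\rm opt}=\kappa\ep^2+O(\ep^{2+\gamma}).
\]
\item \emph{Optimality of the corrected control.}
\[
J(u^1)-J^{\rm opt}=O(\ep^{2+\gamma}).
\]
\item \emph{Necessity of the correction.} Every $u\in\Uad$ satisfies
\[
\EE^u\int_0^T\big|u(t)-\langle\Pi^u(t),\phi(t,\cdot)+\ep\psi_\ep(t,\cdot)\rangle\big|^2\dd t\le C\big(J(u)-J^{\rm opt}\big)+C\ep^{2+\gamma}.
\]
\end{enumerate}
If $B$ has rank $d$, then $\kappa=0$ if and only if $q(t,x)$ does not depend on $x$.
\end{theorem}

\begin{proof}
Take $\theta=0$ in Lemma~\ref{lem:key}. Since $\cR\ge0$ and $\|\hat\psi\|^2=\kappa+O(\ep^\gamma)$, every $u\in\Uad$ satisfies
\[
J(u)-J(u^0)\ge(1-C\ep^\gamma)\|v\|^2-2\ep\|v\|\,\|\hat\psi\|-C\ep^{2+\gamma}\ge-\kappa\ep^2-C'\ep^{2+\gamma}.
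\]
The control $u=u^0+\ep\hat\psi$ is admissible by Lemma~\ref{lem:basic}(2) and \eqref{eq:exp}. For this control $\int_0^T|u-u^0|^2\dd t\le T\ep<\ep^{1/2}$, so $\tau=T$ and $\cR=0$. Then \eqref{eq:key} gives $J(u)-J(u^0)=-\kappa\ep^2+O(\ep^{2+\gamma})$. This proves (2). Taking expectations in \eqref{eq:Arep} then gives (1).

Now take $\theta=1$. The linear term in \eqref{eq:key} vanishes, and so
\begin{equation}\label{eq:coer}
\tfrac12\|v\|^2+\cR\le J(u)-J(u^1)+C\ep^{2+\gamma}\le J(u)-J^{\rm opt}+C\ep^{2+\gamma}.
\end{equation}
The first inequality proves (3).

For (4) we must compare the filters of $u$ and $u^1$. Let $\varphi=\phi+\ep\psi_\ep$, and put
\[
\mu(t)=\big(\langle\Pi^u(t),\varphi(t,\cdot)\rangle-u^1(t)\big)\one_{\{t\le\tau\}},\qquad A'=\int_0^T|\varphi(t,X)-u^1|^2\dd t .
\]
Then $A'\le2A+2T\ep\prec\ep$. The process $\mu$ is $(\cF_t^Y)$-adapted. It is square integrable under $\PP^u$, because $u^1=u-v$ on $[0,\tau]$. Conditioning on $\cF^Y_t$ under $\PP^u$, changing measure, and using $\EE[\varphi(t,X(t))-u^1(t)\mid\cF^Y_t]=0$, we obtain
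\begin{align*}
\EE^u\int_0^T|\mu|^2\dd t&=\EE\Big[L(T)\int_0^T\mu\cdot(\varphi(t,X)-u^1)\dd t\Big]\\
&=\EE\Big[(L(T)-1)\int_0^T\mu\cdot(\varphi(t,X)-u^1)\dd t\Big]\\
&\le\Big(\EE^u\int_0^T|\mu|^2\dd t\Big)^{1/2}\Big(\EE\Big[\frac{(L(T)-1)^2A'}{L(T)}\Big]\Big)^{1/2}.
\end{align*}
The subtracted term is absolutely integrable by the same Cauchy--Schwarz inequality, since $\EE[A'/L(T)]<\infty$. By \eqref{eq:split} and \eqref{eq:L}, it follows that $\EE^u\int_0^T|\mu|^2\dd t\le C\ep^\gamma s_v^2$.

On $[0,\tau]$ the integrand in (4) equals $|v-\mu|^2$. By conditional Jensen, the interval $(\tau,T]$ contributes at most
\[
2\cR+2T\ep\,\PP^u(\tau<T)\le2\cR+2T\ep^{1/2}\,\EE^uD .
\]
Since $\EE^uD=\EE[L(T)D]$, statement (4) follows from \eqref{eq:LD} and \eqref{eq:coer}.

Finally, if $q$ does not depend on $x$, then $\nabla U=0$ and $\kappa=0$. For the converse, note that $X^*(t)$ has full support for $t>0$. Indeed, adding the drift $-j(X^*-z)$ gives an equivalent law, because $\sigma$ is invertible and neither equation explodes, and under that law $X^*(t)\to z$ in mean square as $j\to\infty$. So $\kappa=0$ forces $B^\top\nabla U\equiv0$. If $B$ has rank $d$, then $\nabla U\equiv0$, and $q=-\partial_tU$ does not depend on $x$ by \eqref{eq:U}.
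\end{proof}

\begin{remark}
By \eqref{eq:hjb} and \eqref{eq:U}, $V+\ep U$ solves the full-information Bellman equation with running cost $f+\ep q+\ep^2|\psi|^2$, and the corresponding feedback is $\phi+\ep\psi$. Estimation and control therefore separate to second order once the penalty $\ep q$ is added to the running cost. No equation on a space of measures has to be solved to find the feedback.
\end{remark}

\section{A Linear-Quadratic Illustration}\label{sec:lq}

\subsection{Problem Formulation}

We use the model and notation of \citet[Section 4]{xy}. The state is scalar, and
\begin{gather*}
\mathrm dX(t)=[\vartheta(\bar X-X(t))-\rho u(t)]\dd t+\sigma\dd W(t)+\int_\cE\eta(\zeta)\tilde N(\mathrm d\zeta,\mathrm dt),\qquad X(0)=x_0,\\
J(u)=\EE^u\Big[X(T)^2-k_1X(T)+k_2\int_0^Tu(t)^2\dd t\Big],
\end{gather*}
with $\vartheta,\rho,\sigma,k_2>0$. We assume that $\eta$ satisfies Assumption~\ref{A1}(2), as the compound Poisson jumps in their experiments do. Trades at $n\ge2$ distinct levels $y_k$ arrive with intensities $\bar a\,p_k(X(t-))$, where
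\begin{equation}\label{eq:soft}
p_k=(1-\varepsilon_\lambda)\pi_k+\frac{\varepsilon_\lambda}{n},\qquad \pi_k(x)=\frac{e^{-\beta_p(y_k-x)^2}}{\sum_je^{-\beta_p(y_j-x)^2}},
\end{equation}
with $\beta_p>0$ and $0<\varepsilon_\lambda<1$. This is the problem of Section~\ref{sec:form} with control $\sqrt{k_2}\,u$, $B=-\rho/\sqrt{k_2}$, $\lambda_k=p_k$ and $\ep=\bar a^{-1/2}$. Assumption~\ref{A2} holds with $V_x(t,x)=P(t)x+Q(t)$, where
\[
P'=2\vartheta P+\frac{\rho^2}{2k_2}P^2,\quad P(T)=2,\qquad Q'=\vartheta Q-\vartheta\bar XP+\frac{\rho^2}{2k_2}PQ,\quad Q(T)=-k_1 .
\]
In particular $P>0$. The CE control is $u^{\rm CE}=\frac{\rho}{2k_2}(P\widehat X+Q)$, where $\widehat X$ is the conditional mean.

\subsection{The Probing Term and the Loss of Certainty Equivalence}

Let $I=\sum_k(p_k')^2/p_k$, and define
\begin{equation}\label{eq:Ux}
\Psi(t,x)=\frac{\rho^2\sigma}{4k_2}P(t)\int_t^Te^{\vartheta(s-t)}P(s)\,\EE^\QQ\big[(I^{-1/2})'(X^{t,x}(s))\big]\dd s .
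\end{equation}
Here $X^{t,x}$ is the Ornstein--Uhlenbeck process with jumps produced by the Riccati feedback. Let $\Psi_{\bar a}$ be $\Psi$ truncated at $\pm2\sqrt{k_2}\,\bar a^{1/4}/\rho$.

\begin{theorem}\label{th:lq}
For every choice of the parameters above,
\[
\lim_{\bar a\to\infty}\bar a\,\big(J(u^{\rm CE})-J^{\rm opt}\big)=\frac{\rho^2}{4k_2}\,\EE^\QQ\int_0^T\Psi(t,X^*(t))^2\dd t>0 .
\]
The feedback
\[
u(t)=\frac{\rho}{2k_2}\Big(P(t)\widehat X(t)+Q(t)+\frac1{\sqrt{\bar a}}\,\langle\Pi^u(t),\Psi_{\bar a}(t,\cdot)\rangle\Big)
\]
satisfies $J(u)-J^{\rm opt}=O(\bar a^{-1-\gamma/2})$.
\end{theorem}

\begin{proof}
Let $\bar y=\sum_ky_k\pi_k$. Then $\pi_k'=2\beta_p\pi_k(y_k-\bar y)$, so all derivatives of $p_k$ are bounded. Moreover,
\[
\bar y'(x)=2\beta_p\sum_{j<k}\pi_j(x)\pi_k(x)(y_j-y_k)^2\ge C^{-1}e^{-C|x|}.
\]
The function $\bar y$ is increasing and is an affine function of $(p_1,\dots,p_n)$, so \eqref{eq:ident} holds. Thus Theorem~\ref{th:main} applies, with
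\[
q(t,x)=\frac{\rho^2\sigma P(t)^2}{4k_2\sqrt{I(x)}} .
\]
By the Riccati equation,
\[
\partial_xX^{t,x}(s)=\exp\Big(-\int_t^s\Big(\vartheta+\frac{\rho^2}{2k_2}P\Big)\dd r\Big)=e^{\vartheta(s-t)}\frac{P(t)}{P(s)},
\]
and hence $U_x=\Psi$. As $x\to\infty$, $\pi(x)$ concentrates on the highest level, so $\pi_k'(x)\to0$ for all $k$ and $I(x)\to0$. Since $I>0$, it is not constant. Therefore $\kappa>0$.
\end{proof}

\begin{remark}
At $\bar a=50$ and $\beta_p=15$, \citet{xy} report a gap of $4.3\times10^{-3}$ between the CE and full-information costs. Their confidence interval for the difference between their iterate and the CE control is $[-2.5,1.9]\times10^{-5}$. Theorem~\ref{th:main} shows that the gain available to any admissible control is of the order of the square of the first gap, which is consistent with these figures. This is a comparison of orders only; the theorem does not evaluate the loss at $\bar a=50$.
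\end{remark}

\section{Conclusion}\label{sec:con}

For jump-diffusions observed at a high rate $a$, the dual effect changes the optimal control at order $a^{-1/2}$ and the optimal cost at order $a^{-1}$. Both changes are determined by the linear equation \eqref{eq:U}, whose source is built from the Fisher information of the observations.

The argument requires nondegenerate state noise and a control that acts only on the drift. The corrected control uses the exact filter, and we do not claim that the exponent $\gamma$ is optimal.

\appendix
\section{Proofs of the Lemmas in Section~\ref{sec:main}}\label{app}

\noindent\textbf{Proof of Lemma~\ref{lem:fb}.}
Put $\varphi=\phi+\theta\ep\psi_\ep$. Uniformly in $\ep\le1$,
\[
|\varphi(t,x)|\le C(1+|x|),\qquad |\varphi(t,x)-\varphi(t,x')|\le Ce^{C(|x|+|x'|)}|x-x'| .
\]
For a control $u$, let
\[
\Xi=\sup_t\Big|X_0+\int_0^t\sigma(X^u)\dd W+\int_0^t\!\int_\cE\eta(X^u(s-),\zeta)\tilde N(\mathrm d\zeta,\mathrm ds)\Big| .
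\]
The martingale here has bounded jumps and bounded predictable quadratic variation. Each exponential moment of $\Xi$ is therefore bounded uniformly in $u$ and $\ep$, under both $\QQ$ and $\PP^u$.

Fix a path $y$ of $Y$ and a deterministic $u\in L^1(0,T)$. Following \citet{clark}, write each Brownian-channel integral in \eqref{eq:M} as $\lambda_k(X^u(t))Y_k(t)-\int_0^tY_k\dd\lambda_k(X^u)$, and then replace $Y$ by $y$ in all channels. The resulting process $M^{u,y}$ depends only on $(X_0,W,\bar N)$. These are independent of $Y$ under $\QQ$, so by \eqref{eq:KS} equation \eqref{eq:fb} is the pathwise equation
\[
u(t)=F_y(u)(t):=\frac{\EE^\QQ[M^{u,y}(t)\varphi(t,X^u(t))]}{\EE^\QQ[M^{u,y}(t)]}.
\]

Let $u,u'$ range over a bounded subset of $L^1(0,T)$. In this paragraph, constants may depend on that subset and on $y$ and $\ep$. Gronwall's inequality and It\^o's formula for $\lambda_k(X^u)$ show that $\sup_t|X^u|$ and $|\log M^{u,y}(t)|$ have bounded exponential moments of every order. They also show that $X^u(t)-X^{u'}(t)$ and $\log M^{u,y}(t)-\log M^{u',y}(t)$ are bounded in $L^p(\QQ)$ by $C_p\int_0^t|u-u'|\dd s$. H\"older's inequality gives
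\[
|F_y(u)(t)-F_y(u')(t)|\le C\int_0^t|u-u'|\dd s .
\]
This proves uniqueness. It also shows that Picard iteration converges when $F_y$ is followed by projection onto the ball of radius $i$ in $\RR^m$. The limit $u_i$ is bounded, measurable and nonanticipating in $y$, so it defines an admissible control.

Under $\PP^{u_i}$ we have $|u_i(t)|\le C(1+\EE^{u_i}[|X^{u_i}(t)|\mid\cF^Y_t])$. Let $p\ge2$, and let $n_p(t)$ be the $L^p(\PP^{u_i})$ norm of $\sup_{s\le t}|X^{u_i}(s)|$. Then
\[
n_p(t)\le\|\Xi\|_{L^p(\PP^{u_i})}+C\int_0^t(1+n_p(s))\dd s .
\]
Hence $n_p(T)\le C(1+\|\Xi\|_{L^p(\PP^{u_i})})$, with $C$ independent of $p$, $i$ and $\ep$. By Doob's inequality the same bound holds for $\operatorname{ess\,sup}_t|u_i|$. Summing the exponential series gives \eqref{eq:exp} for $u_i$, uniformly in $i$.

Let $E_i=\{\operatorname{ess\,sup}_t|u_i|\ge i\}$. Then
\[
\QQ(E_i)^2\le\PP^{u_i}(E_i)\,\EE^\QQ[M^{u_i}(T)^{-1}]\longrightarrow0\qquad(i\to\infty).
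\]
Outside $E_i$, the control $u_i$ solves the untruncated equation and equals $u_{i'}$ for all $i'\ge i$. So $(u_i,X^{u_i},M^{u_i})$ is almost surely eventually constant. Its limit solves \eqref{eq:fb}, and Fatou's lemma under $\QQ$ gives \eqref{eq:exp}. \qed

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:filter}.}
We construct an estimator whose error is close to a score, that is, to a variable with conditional mean zero given the observations. Comparing an approximate filter with the exact one in this way is an idea due to Picard; see \citet{picard86,picard91}. Near jumps of the state we adapt the observation window, in the spirit of \citet{lepski}. All processes indexed by $t$ are taken in jointly measurable versions.

\medskip\noindent\emph{Step 1: scales.}
Let $C_j=\sup_\ep\EE\exp(j^2\sup_t|X(t)|)$. Choose $j=j(\ep)\to\infty$ so slowly that $C_j\le1/\ep$ and $j\le\log(1/\ep)$, and put $r=j^{-1}\log(1/\ep)\ge1$. Then $\PP(\sup_t|X|>r)\le\ep^{j-1}$, so this event is negligible. Also $e^{Cr}\prec1$ for every fixed $C$. Set
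\[
\ell=\ep\log^2(1/\ep)\Big(1+\max_{|z|\le r}|H(z)^{-1}|\Big),\qquad \varsigma=\ep^{1/2+\gamma_0}.
\]
Then $\ep\le\ell\prec\ep$, and $e^{-H(z)\ell/\ep}$ is smaller than every power of $\ep$, uniformly for $|z|\le r$. The choice of $\gamma_0$ gives
\[
\ep^2\varsigma^{-\alpha}=\varsigma^2,\qquad \ell\varsigma^{-\alpha}\le1,\qquad \ep^{3/4}\le\varsigma\le\ep^{1/2}.
\]

Call a point of $\bar N$ a \emph{large jump} if $\bar\eta(\zeta)>\varsigma$. The number of large jumps is Poisson with mean at most $C\varsigma^{-\alpha}$, so it is $\prec\varsigma^{-\alpha}$. Let $\mathfrak a(t)$ be the time elapsed since the last large jump in $(0,t]$, with $\mathfrak a(t)=t$ if there is none. Let $\Omega_t=\{\mathfrak a(t)\ge2\ell\}$. Then $\int_0^T\one_{\Omega_t^c}\dd t\prec\ep\varsigma^{-\alpha}=\varsigma^2/\ep$. Splitting as in \eqref{eq:split}, we get
\begin{equation}\label{eq:bad}
\xi(t)\prec\delta\qquad\Longrightarrow\qquad\int_0^T|\xi(t)|\one_{\Omega^c_t}\dd t\prec\delta\varsigma^2/\ep .
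\end{equation}

For $p\ge2$, Kunita's inequality bounds the $p$th moment of a compensated jump integral, with integrand $F$ and compensator $\Lambda$, by
\[
C_p\,\EE\Big[\Big(\int|F|^2\dd\Lambda\Big)^{p/2}+\int|F|^p\dd\Lambda\Big].
\]
Let $F(s)\prec\delta$ be predictable, and integrate over a deterministic interval of length at most $2\ell$. Kunita's inequality and the Burkholder--Davis--Gundy inequality give
\begin{equation}\label{eq:ints}
\int F\dd s\prec\ep\delta,\qquad\int F\dd W\prec\ep^{1/2}\delta,\qquad\int F\dd\tilde Y_k\prec\ep^{-1/2}\delta .
\end{equation}
If $F'$ is predictable and $|F'(s,\zeta)|\le|F(s)|\bar\eta(\zeta)$, then
\begin{equation}\label{eq:jumpint}
\iint F'\dd\tilde N\prec\varsigma\delta\quad\text{on the event that the interval contains no large jump.}
\end{equation}
Indeed, the small jumps satisfy $\ell\int_{\bar\eta\le\varsigma}\bar\eta^p\dd\nu\le C\ell\varsigma^{p-\alpha}\le C\varsigma^p$ for $p\ge2$. The compensator of the large jumps satisfies $\ell\int_{\bar\eta>\varsigma}\bar\eta\dd\nu\le C\ell\varsigma^{1-\alpha}\le C\varsigma$.

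To obtain one of these bounds on the event that $(s_1,s_2]$ contains no large jump, it suffices to have $F(s)\prec\delta$ on the event that $(s_1,s)$ contains none. This is seen by stopping the integrand at the first large jump after $s_1$. We use this remark without further comment. Since $b(X(s))+Bu^\theta(s)\prec1$, for $0\le s-s'\le2\ell$ we have
\begin{equation}\label{eq:inc}
X(s)-X(s')\prec\ep^{1/2}\quad\text{on the event that $(s',s]$ contains no large jump.}
\end{equation}

\medskip\noindent\emph{Step 2: window estimators.}
For $\ep^2\le h\le\ep$ and $t\ge h$, put $\hat\lambda=\ep^2h^{-1}(Y(t)-Y(t-h))$. Let $Z_h(t)$ be a measurably chosen minimizer of $|\lambda(z)-\hat\lambda|$ over $|z|\le r$. For $t<h$ put $Z_h(t)=0$.

Since $h\ge\ep^2$, we have $\|\tilde Y(t)-\tilde Y(t-h)\|_p\le C_ph^{1/2}/\ep$. Together with \eqref{eq:inc}, this gives $\hat\lambda-\lambda(X(t))\prec\ep h^{-1/2}$ on $\{\mathfrak a(t)\ge h\}$. If $|X(t)|\le r$, minimality and \eqref{eq:ident} give
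\[
|Z_h(t)-X(t)|\le Cre^{Cr}|\lambda(Z_h(t))-\lambda(X(t))|\le2Cre^{Cr}|\hat\lambda-\lambda(X(t))|.
\]
Hence, uniformly in $h$,
\begin{equation}\label{eq:Z}
Z_h(t)-X(t)\prec\ep h^{-1/2}\quad\text{on }\{\mathfrak a(t)\ge h\}.
\end{equation}

In particular, $\psi(t,X(t))-\psi(t,Z_\ep(t))$ is $\prec\ep^{1/2}$ on $\Omega_t$, and it is always $\prec1$. By \eqref{eq:bad}, the time integral of its square is $\prec\ep+\varsigma^2/\ep\le2\ep^{2\gamma_0}$. Now $\psi_\ep(t,X(t))=\psi(t,X(t))$ outside a negligible event, and $\hat\psi(t)$ is the best $\cF^Y_t$-measurable approximation of $\psi_\ep(t,X(t))$ in $L^2$. This proves $\|\psi(\cdot,X)-\hat\psi\|\le C\ep^\gamma$.

\medskip\noindent\emph{Step 3: a local Kalman estimator.}
Fix $t\ge2\ell$, and put $s_0=t-\ell$ and $z=Z_\ep(s_0)$. Write $\sigma_0,H_0,\Sigma_0,I_0$ for the values of $\sigma,H,\Sigma,I$ at $z$. They are $\cF^Y_{s_0}$-measurable and $\prec1$. For $s\in[s_0,t]$, \eqref{eq:inc} and \eqref{eq:Z} give
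\begin{equation}\label{eq:near}
X(s)-z\prec\ep^{1/2}\quad\text{on the event that $(t-2\ell,s]$ contains no large jump.}
\end{equation}
Let $g_k=\nabla\lambda_k/c_k$ and $K(s)=\sigma_0e^{-H_0(t-s)/\ep}\sigma_0^{-1}$. Then $K$ is bounded, $K(t)$ is the identity, and $K(s_0)$ is smaller than every power of $\ep$. Moreover $K\Sigma_0$ is symmetric and $K'=\ep^{-1}K\Sigma_0I_0$. Define
\begin{align*}
\check X(t)&=z+\ep\sum_k\int_{s_0}^tK\Sigma_0g_k(z)\,[\mathrm dY_k-\ep^{-2}\lambda_k(z)\dd s],\\
S^0(t)&=\int_{s_0}^tK\sigma_0\dd W-\ep\sum_k\int_{s_0}^tK\Sigma_0g_k(z)\dd\tilde Y_k .
\end{align*}
Then $\check X(t)$ is $\cF^Y_t$-measurable, and $S^0(t)\prec\ep^{1/2}$ by \eqref{eq:ints}. Taylor's formula and integration by parts give
\begin{gather*}
\sum_kg_k(z)(\lambda_k(x)-\lambda_k(z))=I_0(x-z)+O(|x-z|^2),\\
\int_{s_0}^tK'(X-z)\dd s=X(t)-z-K(s_0)(X(s_0)-z)-\int_{s_0}^tK\dd X .
\end{gather*}
Inserting \eqref{eq:obs} into the definition of $\check X(t)$, we find
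\begin{align*}
X(t)-\check X(t)-S^0(t)={}&\int_{s_0}^tK\,[\mathrm dX-\sigma_0\dd W]+K(s_0)(X(s_0)-z)\\
&+O\Big(\frac{|\Sigma_0|}{\ep}\int_{s_0}^t|X-z|^2\dd s\Big).
\end{align*}
On $\Omega_t$, the jump part of the first integral is $\prec\varsigma$ by \eqref{eq:jumpint}. All the other terms are $\prec\ep$ there, by \eqref{eq:ints} and \eqref{eq:near}. Thus
\begin{equation}\label{eq:check}
X(t)-\check X(t)-S^0(t)\prec\varsigma\quad\text{on }\Omega_t .
\end{equation}

\medskip\noindent\emph{Step 4: an exact score.}
Let $w(s)=(K(s)\sigma_0)^\top\one_{(s_0,t]}(s)$. This matrix process is bounded and $(\cF^Y_s)$-predictable. Let $X^l$ be the matrix solution, with $X^l(s_0)=0$, of
\[
\mathrm dX^l=[\sigma w+b_xX^l]\dd s+\sum_{i=1}^d\sigma^i_xX^l\dd W_i+\int_\cE\eta_xX^l(s-)\tilde N(\mathrm d\zeta,\mathrm ds),
\]
where $\sigma^i$ is the $i$th column of $\sigma$ and the coefficients are evaluated at $X(s-)$. Put
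\[
S(t)=\int_{s_0}^tw^\top\mathrm dW-\sum_k\int_{s_0}^tX^l(s-)^\top g_k(X(s-))\dd\tilde Y_k .
\]
We claim that
\begin{equation}\label{eq:score}
\EE[S(t)\mid\cF^Y_t]=0 .
\end{equation}

Keep $\ep$ fixed, let $w^i$ be a column of $w$, and let $\delta\in\RR$. Let $X^\delta$ solve \eqref{eq:state} with the control process $u^\theta$ and the additional drift $\delta\sigma(X^\delta)w^i$, and let $M^\delta$ be its likelihood. For bounded $\cF^Y_t$-measurable $\chi$, Lemma~\ref{lem:basic}(2) gives
\[
\EE^\QQ[\chi M^\delta(t)]=\EE^\QQ\Big[\chi M^{u^\theta}(t)\exp\Big(\delta\int_{s_0}^tw^i\cdot\mathrm dW-\frac{\delta^2}2\int_{s_0}^t|w^i|^2\dd s\Big)\Big].
\]
At $\delta=0$, the state $X^\delta$ is differentiable in every $L^p(\QQ)$, uniformly in time, and its derivative is the $i$th column $X^{l,i}$ of $X^l$. By \eqref{eq:M}, $\log M^\delta(t)$ is then differentiable in every $L^p(\QQ)$, with derivative $\sum_k\int_{s_0}^tg_k(X(s-))\cdot X^{l,i}(s-)\dd\tilde Y_k$. The moments of $M^\delta(t)$ are bounded in $\delta$. We may therefore differentiate both sides at $\delta=0$, which gives the $i$th component of \eqref{eq:score}.

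Next we compare $S$ with $S^0$. Since $\int|w|\dd s\le C\ell$, Gronwall's inequality gives $X^l(s)\prec\ep$, and so $S(t)\prec\ep^{1/2}$. Direct integration gives
\[
\int_{s_0}^s\sigma_0w\dd s'=\ep\,[K(s)-K(s_0)]\,\Sigma_0 .
\]
By \eqref{eq:ints}, \eqref{eq:jumpint} and \eqref{eq:near}, it follows that $X^l(s)-\ep K(s)\Sigma_0\prec\ep^{3/2}$ on the event in \eqref{eq:near}. On that event the $\tilde Y_k$-integrands of $S$ and $S^0$ therefore differ by $\prec\ep^{3/2}$. Hence
\begin{equation}\label{eq:SS}
S(t)-S^0(t)\prec\ep\quad\text{on }\Omega_t .
\end{equation}
For $t<2\ell$, where $\Omega_t$ is empty, set $z=\check X(t)=S(t)=S^0(t)=0$.

\medskip\noindent\emph{Step 5: times just after a large jump.}
Fix $\beta\in(0,1)$. Let $h_i=2^{-i}\ep$ for $0\le i\le i_*$, where $\ep^2\le h_{i_*}<2\ep^2$. Let $\mathcal B_i(t)$ be the closed ball with center $Z_{h_i}(t)$ and radius $\ep^{1-\beta}h_i^{-1/2}$. Project $\check X(t)$ successively onto $\mathcal B_0(t),\dots,\mathcal B_{i_*}(t)$, and call the result $X^\circ(t)$. It is $\cF^Y_t$-measurable and bounded by $C\ep^{-\beta}$.

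There are $O(\log(1/\ep))$ balls. By \eqref{eq:Z}, outside a negligible event, $X(t)$ lies in every $\mathcal B_i(t)$ with $h_i\le\mathfrak a(t)$. It also lies in $\mathcal B_{i_*}(t)$, whose radius exceeds $2r$. Let $i$ be the first index with $h_i\le\mathfrak a(t)$, or $i=i_*$ if there is none. After the $i$th projection, the distance to $X(t)$ is at most the diameter of $\mathcal B_i(t)$. The later projections are onto convex sets containing $X(t)$, so they do not increase this distance. Outside a negligible event we thus have
\[
|X(t)-X^\circ(t)|^2\le C\ep^{2-2\beta}\Big(\frac1\ep+\frac1{\mathfrak a(t)\vee\ep^2}\Big).
\]
The set $\{t:\mathfrak a(t)<2\ell\}$ consists of one interval after each large jump and one after time zero. On each of them the bracket has integral at most $C(\ell/\ep+\log(1/\ep))\prec1$. Consequently
\begin{equation}\label{eq:after}
\int_0^T|X-X^\circ|^2\one_{\Omega_t^c}\dd t\prec\ep^{2-2\beta}\varsigma^{-\alpha}=\ep^{-2\beta}\varsigma^2 .
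\end{equation}

On $\Omega_t$, \eqref{eq:Z} and \eqref{eq:check} give $\check X(t)-Z_{h_i}(t)\prec\ep h_i^{-1/2}$ for every $i$. So on $\Omega_t$, outside a negligible event, $\check X(t)$ lies in all the balls and $X^\circ(t)=\check X(t)$.

\medskip\noindent\emph{Step 6: the error of the exact filter.}
Write $\phi_x^0=\phi_x(t,z)$ and
\[
R(t)=\phi(t,X(t))-\phi(t,X^\circ(t))-\phi_x^0S(t).
\]
On $\Omega_t$, Taylor's formula with \eqref{eq:near}, \eqref{eq:check}, \eqref{eq:SS} and Step 5 gives $R(t)\prec\varsigma$. In all cases $|R|\le C(|X-X^\circ|+|S|)$. By \eqref{eq:bad} and \eqref{eq:after}, we get $\int_0^T|R|^2\dd t\prec\ep^{-2\beta}\varsigma^2$. Since $z$ and $X^\circ(t)$ are $\cF_t^Y$-measurable, \eqref{eq:score} yields
\[
e(t)-\phi_x^0S(t)=R(t)-\EE[R(t)\mid\cF^Y_t].
\]
Let $p,p'\in(1,\infty)$ be conjugate exponents and let $\chi\ge0$. By Doob's inequality,
\begin{align*}
\EE\Big[\chi\int_0^T\EE[|R(t)|^2\mid\cF^Y_t]\dd t\Big]&=\EE\int_0^T\EE[\chi\mid\cF^Y_t]\,|R(t)|^2\dd t\\
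&\le p\,\|\chi\|_{p'}\Big\|\int_0^T|R|^2\dd t\Big\|_p .
\end{align*}
By duality, $\int_0^T|e-\phi_x^0S|^2\dd t\prec\ep^{-2\beta}\varsigma^2$. The left side does not depend on $\beta$, so the factor $\ep^{-2\beta}$ can be dropped. By \eqref{eq:bad} and \eqref{eq:SS} we may replace $S$ by $S^0$. Since $S^0\prec\ep^{1/2}$, we conclude that $\int_0^T|e|^2\dd t\prec\ep$ and
\begin{equation}\label{eq:eS}
\int_0^T|e|^2\dd t-\int_0^T|\phi_x^0S^0|^2\dd t\prec\ep^{1/2}\varsigma=\ep^{1+\gamma_0}.
\end{equation}

\medskip\noindent\emph{Step 7: averaging in time.}
Put $\Theta(t)=0$ for $t<2\ell$, and otherwise
\[
\Theta(t)=\int_{s_0}^t\Big(|\phi_x^0K\sigma_0|^2+\sum_kc_k(X(s))\,|\phi_x^0K\Sigma_0g_k(z)|^2\Big)\dd s .
\]
The variable $\Delta(t)=|\phi_x^0S^0(t)|^2-\Theta(t)$ is $\cF_t$-measurable and $\prec\ep$. For $t\ge2\ell$, It\^o's isometry gives $\EE[\Delta(t)\mid\cF_{t-\ell}]=0$. Hence $\EE[\Delta(t)\Delta(t')]=0$ when $|t-t'|\ge\ell$, and
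\begin{equation}\label{eq:lln}
\Big\|\int_0^T\Delta(t)\dd t\Big\|_2\le(2T\ell)^{1/2}\sup_t\|\Delta(t)\|_2\le C\ep^{1+\gamma}.
\end{equation}

We have $\sum_kc_kg_kg_k^\top=I$ and $\Sigma I\Sigma=\sigma\sigma^\top$. If $c_k(X(s))$ is replaced by $c_k(z)$, then $\Theta(t)$ therefore becomes
\[
2\int_{s_0}^t\operatorname{tr}\big(\phi_x^0\sigma_0e^{-2H_0(t-s)/\ep}\sigma_0^\top(\phi_x^0)^\top\big)\dd s ,
\]
which equals $\ep q(t,z)$ up to an error smaller than every power of $\ep$. By \eqref{eq:near}, $\Theta(t)-\ep q(t,X(t))\prec\ep^{3/2}$ on $\Omega_t$, and this difference is always $\prec\ep$. So \eqref{eq:bad} gives
\[
\int_0^T|\Theta(t)-\ep q(t,X(t))|\dd t\prec\ep^{3/2}+\varsigma^2\le2\ep^{1+2\gamma_0}.
\]
Together with \eqref{eq:eS} and \eqref{eq:lln}, and since $\gamma<\gamma_0$, this proves the remaining estimate of Lemma~\ref{lem:filter}. \qed

\end{document}
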